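\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\MEP}{\mathrm{MEP}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Work and Size under Random Traffic:\\ A Tight Lower Bound for Bounded Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a queue with a $B$-byte buffer whose packets have size at most $L$ and need at most $k$ processing cycles. The objective is the number of transmitted bytes. Kogan et al.\ found in simulations that ranking packets by size per residual cycle (MEP) outperforms their other policies, and we ask how much room for improvement it leaves on random traffic. For $L\ge2$, and for $k$ and $b=B/L$ above absolute constants, we construct i.i.d.\ bursts on which every online policy falls short of the offline optimum by a factor of $1+\Omega(\log\min\{k,b\}/b)$, even if it is randomized and knows the distribution. We prove that MEP matches this bound on all i.i.d.\ traffic. For traffic with peak-to-mean ratio at most $\kappa$, where $\kappa\ge3$, both results hold with $\log\min\{k,\kappa b\}$ as the numerator, provided that it is at most $b$.
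\end{abstract}

\section{Introduction}

A network processor earns nothing from a packet until the packet's last processing cycle is complete. When packets differ in size and in required work, every scheduling decision is therefore a bet on the time that remains before more attractive traffic arrives. A large packet may give the best return per cycle and still be pushed out unfinished, where a smaller packet would have been delivered. Buffer space softens the cost of a lost bet, and a designer needs to know how much of it to provide.

Kogan, L\'opez-Ortiz, Nikolenko, Scalosub and Segal~\cite{KLNSS} formalized this problem and compared three push-out policies: shortest remaining processing time (SRPT), longest packet (LP), and most effective packet (MEP), which prefers the largest ratio of size to residual work. Their bounds for SRPT and LP are linear in the maximal size $L$ and the maximal work $k$, respectively. For MEP they gave a lower bound of $1+(L\ln k-k-L)/B$ and left the upper bound open. In their simulations with random on-off sources, MEP had the highest throughput of the three.

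Several questions follow. Their lower bound uses a carefully timed sequence aimed at one policy. Does a logarithmic loss survive when arrivals in different slots are independent? Could another policy avoid it, perhaps one tuned to the traffic statistics? How large must the buffer be for the loss to fall below a given fraction $\varepsilon$?

In this work we answer these questions up to constant factors. Throughout, we compare the expected throughput of an online policy with that of a clairvoyant optimum with the same buffer and the same arrivals.

\section{Our Contributions}

Let $b=B/L$. Our main result is a lower bound for \emph{all} online policies on \emph{i.i.d.}\ traffic, in which each slot brings an independent burst of packets from one fixed distribution. For $L\ge2$, $k\ge64$ and $b\ge512$, every policy has ratio $1+\Omega(\log\min\{k,b\}/b)$ on a suitable distribution (Theorem~\ref{t:iid}). Thus, for $k\le b$, a loss of the order that~\cite{KLNSS} exhibits for MEP cannot be avoided by any policy, and it needs no adversarial timing.

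This bound is optimal, and MEP attains it without knowing the distribution (Theorem~\ref{t:upper}). In particular, on i.i.d.\ traffic the order of the loss stops growing with $k$ once $k$ reaches $b$.

We extend both bounds to correlated traffic through a peak-to-mean ratio $\kappa$, defined in Section~\ref{s:model}. I.i.d.\ traffic has $\kappa\le3$. The on-off sources of~\cite{KLNSS}, in steady state, have $\kappa\le15$ for every intensity and every packet distribution. Table~\ref{tbl} collects the results. Under its assumptions, and for small $\varepsilon$, they give a sizing rule (Corollary~\ref{c:size}): to guarantee ratio $1+\varepsilon$, a buffer of
\[
\Theta\Bigl(\frac L\varepsilon\,\log\min\Bigl\{k,\frac\kappa\varepsilon\Bigr\}\Bigr)
\]
bytes is necessary for every policy and sufficient for MEP. We have not optimized the constants.

\begin{table}[t]\centering\small
\renewcommand{\arraystretch}{1.7}
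\begin{tabular}{|l|c|c|}\hline
Traffic & Lower bound, any online policy & Upper bound, MEP\\\hline
i.i.d. & $1+\Omega\bigl(\frac{\log\min\{k,b\}}{b}\bigr)$ & $1+O\bigl(\frac{\log\min\{k,b\}}{b}\bigr)$\\
$\kappa$-bursty & $1+\Omega\bigl(\min\bigl\{1,\frac{\log\min\{k,\kappa b\}}{b}\bigr\}\bigr)$ & $1+O\bigl(\frac{\log\min\{k,\kappa b\}}{b}\bigr)$\\\hline
\end{tabular}
\caption{Bounds on $\E[\OPT]/\E[\ALG]$ for $L\ge2$, $k\ge64$, $b=B/L\ge512$ and $\kappa\ge3$.}\label{tbl}
\end{table}

\section{Related Work}

The closest work is~\cite{KLNSS}, with its journal version~\cite{JNCA}. We take from it the model and the MEP policy. We also use two ingredients of its MEP lower bound: offering increasingly effective packets, and ending with a burst that flushes the buffer. We know of no earlier analysis of this model under stochastic arrivals.

Keslassy et al.~\cite{KKSS} introduced buffer management with heterogeneous processing. For unit sizes and free push-out they showed that SRPT is optimal, so our assumption $L\ge2$ is necessary. Lower bounds for all online policies are known in neighbouring adversarial models: for packets with work and values~\cite{CNDK}, for FIFO buffers~\cite{AG}, and for packets whose characteristics are initially unknown~\cite{CS}. Goldwasser~\cite{G} surveys the earlier literature. Random inputs with geometrically spaced time scales appear in the lower bounds for preemptive scheduling of Canetti and Irani~\cite{CI} and Azar and Gilon~\cite{AG}. In i.i.d.\ traffic the order of the scales cannot be prescribed, and we obtain it from the successive records of the arrival sequence.

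The value of clairvoyance under random arrivals has been studied for other objectives. Spencer, Sudan and Xu~\cite{SSX} consider queueing delay in heavy traffic. Lueker~\cite{Lu} proves logarithmic regret for online knapsack, and Bray~\cite{Br} does so for multisecretary problems and online linear programs. In the latter two works the loss comes from uncertainty about an acceptance threshold, whereas ours comes from unfinished work. Our upper bound uses the standard Lagrangian relaxation of fractional knapsack, and the proof of Lemma~\ref{l:traffic} is a threshold argument of the kind used for prophet inequalities~\cite{SC}.

\section{Model Description and Algorithmic Framework}\label{s:model}

The buffer holds $B$ bytes. A packet $p$ has a size $\ell(p)\in\{1,\dots,L\}$ and needs $r(p)\in\{1,\dots,k\}$ cycles, both known on arrival. In slot $t$ a finite, possibly empty, \emph{burst} $\sigma_t$ of packets arrives. The policy chooses which stored and arriving packets to keep, and then gives one cycle to at most one stored packet. Discarded packets are lost. A packet that receives its last cycle leaves before the next burst, and we count it as transmitted in the slot of that cycle. The \emph{throughput} is the total size of the transmitted packets.

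\emph{Traffic} is a random sequence $\sigma_1,\dots,\sigma_T$ that is not almost surely empty. After slot $T$ the buffer may be drained. We write $\ALG$ for a policy and for its throughput, and $\OPT$ for the offline optimum. The \emph{ratio} of $\ALG$ is $\E[\OPT]/\E[\ALG]$. An online policy may randomize, idle, inspect the whole current burst, and know $T$ and the law of the traffic.

The \emph{density} of a packet is its size divided by its residual number of cycles, so it is at most $L$. Put $K=B-2L+1$. The policy $\MEP$ stores its packets in byte positions $1,2,\dots$ in order of non-increasing density, with any fixed rule for ties. It inserts each arriving packet and then discards the packets whose first byte lies beyond position $K$. It always processes the head-of-line (HOL) packet. This is algorithm PO of~\cite{KLNSS} with MEP priorities.

To measure burstiness, let
\[
Y_t(x)=\min\{B,\ \text{total size of the packets of $\sigma_t$ with density greater than $x$}\}.
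\]
A number $P>0$ is a \emph{peak rate} if $\E[Y_t(P)\mid\sigma_1,\dots,\sigma_{t-1}]\le P$ almost surely for every $t$. This condition ignores packets of density at most $P$, which cannot sustain more than $P$ bytes per slot however many of them arrive. Any number above a peak rate is a peak rate, and $L$ is always one. Traffic is \emph{$\kappa$-bursty} if it has a peak rate $P\le\kappa\,\E[\OPT]/T$.

\emph{On-off traffic with duty cycle $\delta$} is obtained as follows. Start with i.i.d.\ traffic whose packets are labelled by sources. Independently of it, switch the sources on and off by an arbitrary random process in which every source is on in every slot with probability at least $\delta$. Delete the packets that a source emits while it is off.

\begin{lemma}\label{l:traffic}
Let $b\ge2$. Then i.i.d.\ traffic is $3$-bursty, and on-off traffic with duty cycle $\delta$ is $(3/\delta)$-bursty.
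\end{lemma}
\begin{proof}
For i.i.d.\ traffic, $y(x)=\E[Y_1(x)]$ is non-increasing and right-continuous, with $y(0)>0$ and $y(L)=0$. Hence there is a least $P$ with $y(P)\le P$, and $P>0$.

Fix $0<x<P$. Consider the policy that admits packets only in slots that begin with an empty buffer. In such a slot it greedily admits packets of density above $x$, which amount to at least $Y_t(x)/2$ bytes, and it then processes all of them. Let $G$ be its throughput and $N$ the number of slots $t\le T$ that begin with an empty buffer. Since $y(x)>x$, we have $2\E[G]\ge x\E[N]$. The policy is busy in the other slots, so $G\ge x(T-N)$. Thus $3\E[\OPT]\ge xT$, and we let $x$ tend to $P$.

Switching sources off only decreases $Y_t$, and the underlying burst is independent of the past, so $P$ remains a peak rate. An optimal schedule for the underlying traffic, restricted to the surviving packets, keeps at least a $\delta$ fraction of its throughput in expectation.
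\end{proof}

The sources in~\cite{KLNSS} switch on with probability $0.05$ and off with probability $0.2$, so $\delta=1/5$ in steady state.

\section{Useful Properties of Staircases}\label{s:stairs}

Both lower bounds are built from one arrival pattern. Let $L\ge2$, fix an integer $n\ge1$ with $64^n\le k$, and put
\[
m=\lfloor b\rfloor,\qquad \tau_j=2^{6n-5j+3},\qquad \theta_j=L/\tau_j\qquad(1\le j\le n).
\]
Then $\tau_1=64^n/4\le k$, every $\tau_j$ is divisible by $16$, and $\theta_{j+1}=32\theta_j$.

A \emph{long $j$-packet} has size $L$ and needs $\tau_j$ cycles. A \emph{short $j$-packet} has size $\lceil L/2\rceil\le2L/3$ and needs $3\tau_j/4$ cycles. The burst of \emph{level} $j$ consists of $m$ long $j$-packets and one short $j$-packet. The burst of level $0$ is empty. The burst of level $n+1$, called a \emph{flush}, contains $B$ one-cycle packets of each size $1,\dots,L$.

A \emph{staircase} is a sequence of consecutive, possibly empty, intervals of slots $I_1,\dots,I_n$, called \emph{steps}. A non-empty step $I_j$ begins with a burst of level $j$, and all its bursts have level at most $j$. Let $\Delta_j=|I_j|$. Within a step, long packets give the best rate. A short packet is useful for filling the last slots of the step, but an online policy cannot tell when these have come.

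We measure this loss as follows. Fix a schedule. A slot of $I_j$ is \emph{regular} if it is given to a long $j$-packet that arrived in $I_j$. All other slots, including idle ones, are \emph{irregular}. For each long $j$-packet $p$ that arrived in $I_j$, let $y_p$ be the number of cycles it receives in $I_j$. The \emph{waste} of the step is
\[
W_j=\frac19\,\bigl|\{\text{irregular slots of }I_j\}\bigr|+\sum_{p:\ y_p\le15\tau_j/16}y_p .
\]
For an integer $u\ge0$ with $a=u\bmod\tau_j$, define
\[
W_j^*(u)=\begin{cases}a&\text{if }a<3\tau_j/4,\\ a-\tau_j/2&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{l:account}
\begin{enumerate}
\item[(1)] In any schedule, the packets that both arrive and are transmitted during a staircase have total size at most $\sum_j\theta_j(\Delta_j-W_j)$.
\item[(2)] If $\Delta_j\le m\tau_j$ for all $j$, an offline schedule that starts with an empty buffer can transmit at least $\sum_j\theta_j(\Delta_j-W_j^*(\Delta_j))$ bytes during the staircase.
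\end{enumerate}
\end{lemma}
\begin{proof}
(1) Give an irregular slot of $I_j$ a credit of $8\theta_j/9$. Give a regular slot a credit of $\theta_j$ if its packet has $y_p>15\tau_j/16$, and no credit otherwise. The credits in $I_j$ sum to $\theta_j(\Delta_j-W_j)$. It suffices to show that each packet in question collects at least its size from the slots in which it is processed.

Such a packet of level $i$ is processed only in steps $I_j$ with $j\ge i$. If it is short, it collects at least $(8\theta_i/9)(3\tau_i/4)=2L/3$. If it is long, each of its slots after $I_i$ is irregular and has credit at least $(8/9)\cdot32\theta_i\ge16\theta_i$. If there are at least $\tau_i/16$ such slots, they already give $L$. Otherwise the packet receives more than $15\tau_i/16$ cycles in $I_i$, and all its $\tau_i$ slots have credit at least $\theta_i$.

(2) At the start of $I_j$, admit $\lfloor\Delta_j/\tau_j\rfloor$ long packets. Admit the short one as well if $\Delta_j\bmod\tau_j\ge3\tau_j/4$. These are at most $m$ packets, and all are completed in $I_j$. The short one contributes at least $L/2=\theta_j\tau_j/2$ bytes.
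\end{proof}

The next lemma shows that a schedule that does not know the length of a step loses a constant fraction of a packet in it.

\begin{lemma}\label{l:step}
Fix a schedule for $N$ consecutive slots, starting at the first slot of step $j$. Let $W_j(u)$ be its waste if the step ends after $u$ slots. Let $\Delta\in\{1,\dots,N\}$ be random, with $\pi_u=\Pr[\Delta=u]$ non-increasing in $u$ and $\pi_1\le1/(96\tau_j)$. Then
\[
\theta_j\,\E\bigl[W_j(\Delta)-W_j^*(\Delta)\bigr]\ge L/32 .
\]
\end{lemma}
\begin{proof}
We omit the index $j$ and put $H=15\tau/16$ and $c=H^2/(2\tau)=225\tau/512$. We first show that for every $U\le N$,
\begin{equation}\label{e:prefix}
\sum_{u=1}^UW(u)\ge c\,(U-5.5\tau).
\end{equation}
Let $U'\le U$ be the largest index such that at most $4.5\tau$ of the first $U'$ slots are irregular. For $U'<u\le U$ we have $W(u)\ge\tau/2\ge c$, so it suffices to prove~\eqref{e:prefix} for $U'$.

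Call a regular slot \emph{early} if it gives a packet one of its first $H$ cycles. No long packet of this level receives more than $\tau$ cycles, so the first $U'$ slots include $\nu\ge(H/\tau)(U'-4.5\tau)$ early ones. Just after the $i$-th early slot we have $i=\sum_p\min\{y_p,H\}$. At that moment the sum $\sum_{p:\,y_p\le H}y_p$ is therefore congruent to $i$ modulo $H$. It is also positive, because it includes the packet just processed. Hence any $H$ successive early slots contribute at least $1+\dots+H\ge H^2/2$ to $\sum_uW(u)$. The total is at least $(\nu/H-1)H^2/2\ge c\,(U'-5.5\tau)$, which proves~\eqref{e:prefix}.

The function $W^*$ is non-negative and has period $\tau$. Its sum over one period is $\tau(\tau-1)/2-\tau^2/8\le3\tau^2/8$. Consequently
\[
S(U):=\sum_{u=1}^U\bigl(W(u)-W^*(u)\bigr)\ge c\,(U-5.5\tau)-\frac{3\tau}8(U+\tau)\ge\frac{\tau U}{16}-3\tau^2 .
\]
With $\pi_{N+1}=0$, summation by parts gives
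\[
\E\bigl[W(\Delta)-W^*(\Delta)\bigr]=\sum_{U=1}^N(\pi_U-\pi_{U+1})S(U)\ge\frac\tau{16}-3\tau^2\pi_1\ge\frac\tau{32}.\qedhere
\]
\end{proof}

\section{Arbitrary Online Policies}

In this section we prove the lower bounds, first for i.i.d.\ traffic and then for bursty traffic.

\subsection{Lower bound for i.i.d.\ traffic}

\begin{theorem}\label{t:iid}
Let $L\ge2$, $k\ge64$ and $b\ge512$, and put $n=\lfloor\log_{64}\min\{k,b/8\}\rfloor$. There is a distribution of bursts such that, on i.i.d.\ traffic of any sufficiently large length $T$, every online policy has ratio at least $1+\frac n{240\,b}$.
\end{theorem}

We use the bursts of Section~\ref{s:stairs}, and note that $m\ge8\cdot64^n$. The level of each slot is drawn independently from $\{0,\dots,n+1\}$, with
\[
\Pr[\text{level}\ge j]=q_j:=\frac1{2^jm}\qquad(1\le j\le n+1).
\]
Between two flushes, the record levels form a staircase with $n/2$ non-empty steps on average, while the expected throughput is only $O(B)$.

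For now let the sequence be infinite. A \emph{round} begins with a flush and ends just before the next one. For a round $R$, let $\ALG_R$ be the number of bytes that $\ALG$ transmits during $R$. Let $\OPT_R$ be the most that can be transmitted during $R$ starting from an empty buffer.

\begin{lemma}\label{l:round}
Condition on a round $R$ beginning in a given slot. Then $\E[\OPT_R]\le5B/4$, and $\E[\OPT_R-\ALG_R]\ge nL/192$ for every online policy.
\end{lemma}
\begin{proof}
Number the slots so that the flush arrives in slot $0$. At most $B$ bytes of it are kept. All other packets of the round arrive with density at most $\theta_n=L/2^{n+3}$, and the expected length of the round is $2^{n+1}m$. Hence $\E[\OPT_R]\le B+mL/4\le5B/4$.

Next, $\ALG_R\le\OPT_R$ for every outcome. Indeed, an offline schedule can replace each packet that $\ALG$ holds after the arrivals of slot $0$ by a distinct flush packet of the same size. It then imitates $\ALG$, processing a replacement when the original receives its last cycle and discarding it when the original is discarded. It therefore suffices to find a gap on an event of constant probability.

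Let $t_j$ be the first slot after $0$ with level at least $j$. The intervals $I_j=[t_j,t_{j+1})$, $1\le j\le n$, form a staircase that ends with the round. Nothing arrives strictly between slots $0$ and $t_1$. Let $J=\{j:I_j\ne\emptyset\}$. We have $j\in J$ exactly when slot $t_j$ has level $j$. This has probability $1-q_{j+1}/q_j=1/2$, so $\E|J|=n/2$.

In an i.i.d.\ sequence, the waiting time for a level above $j$ is independent of the level that then appears. Given both, the intervening levels are i.i.d., conditioned to be at most $j$. So, given $J$, the round can be generated from the following independent variables:
\begin{itemize}
\item $t_1$, which is geometric on $\{1,2,\dots\}$ with parameter $q_1$;
\item for each $j\in J$, the length $\Delta_j$, which is geometric with parameter $q_{j+1}$;
\item for each $j\in J$, an infinite i.i.d.\ sequence $\omega_j$ of levels conditioned to be at most $j$, whose first $\Delta_j-1$ terms fill $I_j$ after its first slot.
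\end{itemize}

Call the round \emph{good} if $t_1>m$ and $\Delta_j\le m\tau_j$ for all $j\in J$. Given $J$, we have $\Pr[t_1>m]=(1-q_1)^m\ge1/2$. Since $q_{j+1}m\tau_j=4\cdot64^{n-j}$, we also have
\begin{equation}\label{e:tail}
\sum_{j\in J}\Pr[\Delta_j>m\tau_j]\le\sum_{i\ge0}e^{-4\cdot64^i}<0.02 .
\end{equation}
Thus $\Pr[\text{good}\mid J]\ge1/3$.

In a good round, an offline schedule can transmit exactly $B$ bytes of the flush in slots $0,\dots,m$ and then apply Lemma~\ref{l:account}(2). Each packet that $\ALG$ transmits in the round either is held after the arrivals of slot $0$ or arrives during the staircase. Packets of the first kind total at most $B$ bytes, so Lemma~\ref{l:account}(1) gives
\begin{equation}\label{e:gap}
\OPT_R-\ALG_R\ge\sum_{j\in J}\theta_j\bigl(W_j-W_j^*(\Delta_j)\bigr).
\end{equation}

Condition on $J$ and on the round being good, and fix $j\in J$. Condition further on the arrivals before the round, on the random bits of $\ALG$, and on all the variables listed above except $\Delta_j$. Since $\ALG$ is online, its decisions in $I_j$ are now the first $\Delta_j$ decisions of a fixed schedule. The law of $\Delta_j$ is geometric, truncated to $\{1,\dots,m\tau_j\}$, so its probabilities are non-increasing. By~\eqref{e:tail},
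\[
\tau_j\Pr[\Delta_j=1]\le\frac{\tau_jq_{j+1}}{0.98}\le\frac{64^n}{0.98\cdot16m}\le\frac1{0.98\cdot128}<\frac1{96}.
\]
By Lemma~\ref{l:step}, each term of~\eqref{e:gap} has conditional expectation at least $L/32$. Rounds that are not good contribute a non-negative amount. Hence $\E[\OPT_R-\ALG_R]\ge\frac13\cdot\frac n2\cdot\frac L{32}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:iid}]
Given a policy for horizon $T$, continue the arrivals forever and let the policy idle after slot $T$. This costs it at most $B$ bytes. Put $q=q_{n+1}$ and $v=\E[\OPT_R]>0$. We sum over the rounds that begin by slot $T$, whose expected number is $Tq$.

The expected number of slots before the first flush is at most $1/q$, and so is the expected number of slots by which the last round extends past $T$. At most $L$ bytes are transmitted per slot. The schedules that attain $\OPT_R$ can be concatenated, so
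\[
\E[\OPT]\ge Tqv-\frac Lq,\qquad \E[\ALG]\le Tq\Bigl(v-\frac{nL}{192}\Bigr)+\frac Lq+B .
\]
Let $x=n/(240b)$. Since $v\le5B/4$, we have $v-nL/192\le(1-x)v$. As $1/(1-x)>1+x$, the ratio is at least $1+x$ for all $T$ above a threshold that does not depend on the policy.
\end{proof}

\subsection{Lower bound for bursty traffic}

Correlated arrivals allow longer staircases.

\begin{theorem}\label{t:bursty}
Let $L\ge2$, $b\ge96$ and $\kappa\ge3$. Let $n\ge1$ be an integer with $64^n\le\min\{k,\kappa b/50\}$. There is arbitrarily long $\kappa$-bursty traffic on which every online policy has ratio at least $1+\frac n{32(b+49n)}$.
\end{theorem}
\begin{proof}
The traffic consists of independent windows of $100\tau_1+m+1$ slots. A window opens with a staircase whose lengths $\Delta_j$ are independent and uniform on $\{1,\dots,96\tau_j\}$. Packets arrive only in the first slot of each step. A flush follows the staircase immediately, and the rest of the window has no arrivals.

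The staircase takes at most $100\tau_1$ slots, which leaves time to transmit $B$ bytes of the flush. By Lemma~\ref{l:account}(2), $\OPT$ gains at least $B+\sum_j\theta_j(\Delta_j-W_j^*(\Delta_j))\ge B$ per window. A window has $25\cdot64^n+m+1\le\kappa b$ slots, so $\kappa\,\E[\OPT]/T\ge L$. Since $L$ is a peak rate, the traffic is $\kappa$-bursty.

A packet transmitted by $\ALG$ either arrives and leaves within one staircase, or is held after the arrivals of some flush slot. By Lemma~\ref{l:account}(1), $\ALG$ is at most the sum over windows of $B+\sum_j\theta_j(\Delta_j-W_j)$. Each summand has expectation at most $B+49nL$. We apply Lemma~\ref{l:step} to each step, conditioning on all other step lengths and on the random bits of $\ALG$. This shows that $\E[\OPT-\ALG]$ is at least $nL/32$ per window, and the bound follows.
\end{proof}

\section{MEP-based Priorities on Random Traffic}

We now show that MEP meets these lower bounds. SRPT and LP keep their linear ratios even when every slot brings the same burst. Write a packet as (size, cycles). On the burst $\{(1,1),(L,2)\}$ the ratio of SRPT is at least $L/2$ in the limit $T\to\infty$. On the burst $\{(L,k),(L-1,1)\}$ the limiting ratio of LP is at least $k(L-1)/L$.

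\subsection{Upper bound}

\begin{theorem}\label{t:upper}
Let $b\ge6$ and $\kappa\ge1$. On $\kappa$-bursty traffic, the ratio of $\MEP$ is at most
\[
1+\frac{7+\ln\min\{k,\kappa b^2\}}{b-5}.
\]
\end{theorem}

The proof charges MEP, for each $K$ bytes it transmits, $L$ times the logarithm of a range of densities. On $\kappa$-bursty traffic only a range of ratio $\kappa b^2$ matters. Lower densities yield little throughput, and higher ones occupy MEP so briefly that few dense packets arrive in the meantime.

\paragraph{Potentials.}
Fix an arrival sequence and an optimal schedule. Assign to each stored byte the density of its packet. For $\theta\ge0$, give a byte of density $d$ the weight $f_\theta(d)=(1-\theta/d)^+$, where $z^+=\max\{z,0\}$. A packet of size $\ell$ with $r$ residual cycles then weighs $(\ell-\theta r)^+$. Let $G$ and $G^*$ be the numbers of bytes transmitted so far by $\MEP$ and $\OPT$. Put $\alpha=K/B$ and define
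\begin{align*}
F(\theta)&=G+\text{total weight of the first $K$ bytes stored by }\MEP,\\
F^*(\theta)&=G^*+\text{total weight of all bytes stored by }\OPT,\\
D(\theta)&=\alpha F^*(\theta)-F(\theta).
\end{align*}
If $\MEP$ stores fewer than $K$ bytes, all of them count. Let $Q(\theta)$ be the number of its first $K$ bytes with density greater than $\theta$. Both $F$ and $F^*$ are non-increasing in $\theta$, and $D(L)=\alpha G^*-G$. The subscript $t$ refers to the start of slot $t$, and $t+$ to the moment after its arrivals.

\begin{lemma}\label{l:arrival}
Arrivals do not decrease $F(\theta)$ or $Q(\theta)$. Let $\varphi$ be the density of the $K$-th byte of $\MEP$ at time $t+$, or $0$ if there is no such byte.
\begin{enumerate}
\item[(1)] If $\theta\ge\varphi$, then $D_{t+}(\theta)\le D_t(\theta)$.
\item[(2)] If $\theta<\varphi$, then $Q_{t+}(\theta)=K$ and $D_{t+}(\theta)\le\max\{D_t(\varphi),D_t(L)\}$.
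\end{enumerate}
\end{lemma}
\begin{proof}
$\MEP$ discards only bytes beyond position $K$. So at time $t+$ its first $K$ bytes carry the $K$ largest densities among all stored and arriving bytes. This gives the first claim.

(1) Every stored or arriving byte of positive weight ends up among the first $K$. Hence $F(\theta)$ grows by at least the weight of the burst, while $F^*(\theta)$ grows by at most that weight.

(2) The first $K$ bytes all have density at least $\varphi>\theta$. Let $\lambda=\theta/\varphi$. Then $f_\theta(d)\le\lambda f_\varphi(d)+1-\lambda$, with equality for $d\ge\varphi$. Therefore
\begin{align*}
F^*_{t+}(\theta)&\le\lambda F^*_{t+}(\varphi)+(1-\lambda)(G^*_t+B),\\
F_{t+}(\theta)&=\lambda F_{t+}(\varphi)+(1-\lambda)(G_t+K).
\end{align*}
Since $\alpha B=K$, we get $D_{t+}(\theta)\le\lambda D_{t+}(\varphi)+(1-\lambda)D_t(L)$. Now apply (1) at $\varphi$.
\end{proof}

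\begin{lemma}\label{l:process}
Processing in a slot does not decrease $F(\theta)$ or $G+Q(\theta)$, and it increases $F^*(\theta)$ by at most $\theta$. Let $h$ be the density of the HOL packet of $\MEP$ at time $t+$, or $0$ if its buffer is empty.
\begin{enumerate}
\item[(1)] If $\theta\le h$, then $F(\theta)$ grows by at least $\theta$, and so $D_{t+1}(\theta)\le D_{t+}(\theta)$.
\item[(2)] If $\theta>h$, then $D_{t+1}(\theta)\le D_{t+}(h)+\min\bigl\{h,\int_h^\theta\min\{k,L/x\}\,dx\bigr\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The expression $(\ell-\theta r)^+$ also gives the contribution of a transmitted packet, for which $r=0$. One cycle raises it by an amount in $[0,\theta]$, and by exactly $\theta$ if the density was at least $\theta$. The HOL packet lies within the first $K\ge L$ bytes, and when it leaves, the other bytes move forward. This proves the opening claims and (1).

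For (2), monotonicity of $F^*$ and part (1) give
\[
D_{t+1}(\theta)\le D_{t+}(h)+F_{t+1}(h)-F_{t+1}(\theta).
\]
Only the packet just processed can have density above $h$. If there is none, or it has left, the last difference is zero. Otherwise let it have size $\ell$ and $r\ge1$ residual cycles, so that $\ell=h(r+1)$. The difference is $(\ell-hr)-(\ell-\theta r)^+\le h$. It also equals $\int_h^\theta r\,\mathbf 1[x<\ell/r]\,dx$, and this integrand is at most $\min\{k,L/x\}$.
\end{proof}

\paragraph{High densities.}
Fix a threshold $\mu>0$. A slot is \emph{hot} if at its start $\MEP$ stores a packet of density greater than $\mu$. Slot $1$ is not hot. Let $Z_t$ be the sum of $Y_u(\mu)$ over the hot slots $u<t$.

\begin{lemma}\label{l:hot}
\begin{enumerate}
\item[(1)] There are at most $\MEP/\mu$ hot slots.
\item[(2)] Let $s$ be the last slot up to and including $t$ that is not hot. Then for all $\theta\ge\mu$,
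\[
D_t(\theta)\le D_s(\mu)+2L+2(Z_t-Z_s).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Arrivals cannot lower the HOL density, so $h>\mu$ in a hot slot, and $F(\mu)$ grows there by at least $\mu$. This quantity starts at $0$, never decreases, and ends at $\MEP$.

(2) Since slot $s$ is not hot, $F_s(y)=G_s$ for all $y\ge\mu$. Hence
\begin{equation}\label{e:cold}
D_s(y)\le D_s(\mu)\qquad(y\ge\mu).
\end{equation}
This settles the case $s=t$. Let $s<t$. Then slot $t$ is hot, so $\mu<L$. Put $z=Z_t-Z_s$.

Call a packet \emph{fast} if its density on arrival exceeds $\mu$. Consider the fast packets of $\sigma_s$ that $\MEP$ still stores at time $t$ and has never processed. Let $d$ be their largest density, or $d=\mu$ if there are none. Put $x=\min\{\theta,d\}\ge\mu$.

We first follow $D(x)$ from time $s$ to time $t$. Lemma~\ref{l:arrival} and~\eqref{e:cold} give $D_{s+}(x)\le D_s(\mu)$. The arrivals of a slot $u$ with $s<u<t$ add at most $Y_u(\mu)$ to $F^*(x)$ and do not decrease $F(x)$. For the processing phases there are two cases.
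\begin{itemize}
\item If $d>\mu$, a packet of density $d\ge x$ waits throughout. By Lemma~\ref{l:process}(1), processing never increases $D(x)$.
\item If $d=\mu$, then $x=\mu$. Processing does not increase $D(x)$ in the hot slots, and it adds at most $\mu<L$ in slot $s$.
\end{itemize}
In both cases $D_t(x)\le D_s(\mu)+L+z$. If $x=\theta$ we are done.

Otherwise $x=d<\theta$, and $D_t(\theta)\le D_t(d)+F_t(d)-F_t(\theta)$. The last difference is at most the total size of the packets of density above $d$ that $\MEP$ stores at time $t$. Among these, the fast packets that arrived after slot $s$ total at most $z$ bytes. It remains to show that there is at most one other.

Suppose there are two others. Each has been processed in some slot of $[s,t)$: for a fast packet of $\sigma_s$ this follows from the choice of $d$, and any other had density at most $\mu$ at time $s$ or on its later arrival. So each of the two has a slot in $[s,t)$ in which it is processed and after which its density exceeds $\mu$. Let $u$ be the earliest such slot. Let $p$ be the packet processed in it and $p'$ the other packet. Either $p'$ is stored behind $p$ in slot $u$, or it arrives later with density at most $\mu$. In both cases $p$ is strictly denser than $p'$ after slot $u$. As $p$ stays in the buffer until time $t$, the packet $p'$ is not processed in any slot of $(u,t)$. This is a contradiction.
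\end{proof}

We combine these lemmas into an inequality that holds for each arrival sequence.

\begin{lemma}\label{l:main}
Let $0\le\eta\le\mu$ and $C=2L+\int_\eta^\mu\min\{k,L/x\}\,dx$. Then
\[
\alpha\,\OPT\le(1+C/K)\,\MEP+\eta T+2Z_{T+1}.
\]
\end{lemma}
\begin{proof}
Put $\gamma=C/K$ and $e_t=\eta(t-1)+2Z_t$. Let $\psi(\theta)=\int_\eta^{\max\{\eta,\theta\}}\min\{k,L/x\}\,dx$, so that $C=\psi(\mu)+2L$. We prove by induction on $t$ that
\begin{equation}\label{e:inv}
D_t(\theta)\le e_t+\max\bigl\{\gamma G_t+\psi(\theta),\ \gamma(G_t+Q_t(\theta))\bigr\}\qquad(0\le\theta\le\mu).
\end{equation}
For $t=1$ the left side is zero. By Lemmas~\ref{l:arrival} and~\ref{l:process}, the right side never decreases with time.

Assume~\eqref{e:inv} up to time $t$. We claim that
\begin{equation}\label{e:all}
D_t(y)\le e_t+\gamma G_t+C\qquad\text{for all }y\ge0 .
\end{equation}
For $y\le\mu$ this follows from~\eqref{e:inv} and $Q\le K$. For $y>\mu$, take $s$ as in Lemma~\ref{l:hot}(2). Then $Q_s(\mu)=0$, so $D_s(\mu)\le e_s+\gamma G_s+\psi(\mu)$, and that lemma gives~\eqref{e:all}.

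Consider the arrivals of slot $t$. If $\theta\ge\varphi$, then $D(\theta)$ does not increase. If $\theta<\varphi$, then Lemma~\ref{l:arrival}(2) and~\eqref{e:all} give
\[
D_{t+}(\theta)\le e_t+\gamma G_t+C=e_t+\gamma(G_t+Q_{t+}(\theta)).
\]
So~\eqref{e:inv} holds at time $t+$, with the same $e_t$.

Now consider processing. If $\theta\le h$, then $D(\theta)$ does not increase. If $h<\theta\le\mu$, we use $Q_{t+}(h)=0$ to obtain $D_{t+}(h)\le e_t+\gamma G_t+\psi(h)$. The additional term in Lemma~\ref{l:process}(2) is at most $\eta$ when $h\le\eta$, and at most $\psi(\theta)-\psi(h)$ when $h>\eta$. Thus $D_{t+1}(\theta)\le e_t+\eta+\gamma G_t+\psi(\theta)$, which completes the induction.

Finally, take $t=T+1$ and $\theta=0$. We have $F^*_{T+1}(0)\ge\OPT$. Since $\MEP$ transmits everything it still stores, $F_{T+1}(0)=G_{T+1}+Q_{T+1}(0)\le\MEP$. The lemma now follows from~\eqref{e:inv}.
\end{proof}

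\begin{proof}[Proof of Theorem~\ref{t:upper}]
Note that $K\ge(b-2)L$ and $\alpha\ge1-2/b$. Let $g=\E[\OPT]/T$, so that $P=\kappa g$ is a peak rate. Apply Lemma~\ref{l:main} with $\eta=g/b$ and $\mu=bP$. Then $C\le L(2+\ln(\kappa b^2))$ and $\eta T=\E[\OPT]/b$.

Whether slot $t$ is hot is determined by $\sigma_1,\dots,\sigma_{t-1}$, and $Y_t(\mu)\le Y_t(P)$. By Lemma~\ref{l:hot}(1),
\[
\E[Z_{T+1}]\le P\cdot\E[\text{number of hot slots}]\le\E[\MEP]/b .
\]
With $\Lambda=\ln(\kappa b^2)$, taking expectations in Lemma~\ref{l:main} yields
\begin{equation}\label{e:final}
\Bigl(1-\frac3b\Bigr)\E[\OPT]\le\Bigl(1+\frac{\Lambda+4}{b-2}\Bigr)\E[\MEP].
\end{equation}
Alternatively, take $\eta=0$ and $\mu=L$. Then no slot is hot and $C=L(3+\ln k)$. So~\eqref{e:final} also holds with $\Lambda=\ln k$, and in this case it needs no assumption on the traffic. Since $b(b-5)\le(b-2)(b-3)$, inequality~\eqref{e:final} bounds the ratio by $(b+2+\Lambda)/(b-5)$, as claimed.
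\end{proof}

\subsection{The required buffer size}

\begin{corollary}\label{c:size}
Let $L\ge2$, $k\ge64$, $b\ge512$ and $\kappa\ge3$. All implied constants below are absolute.
\begin{enumerate}
\item[(1)] The best ratio that online policies can guarantee on i.i.d.\ traffic is $1+\Theta(\log\min\{k,b\}/b)$. On $\kappa$-bursty traffic it is $1+\Theta(\log\min\{k,\kappa b\}/b)$, provided that $\log\min\{k,\kappa b\}\le b$. $\MEP$ attains both bounds.
\item[(2)] Let $\varepsilon>0$ be below a suitable absolute constant, and put $\beta=\varepsilon^{-1}\ln\min\{k,\kappa/\varepsilon\}$. To guarantee ratio $1+\varepsilon$ on all $\kappa$-bursty traffic, every online policy needs $b=\Omega(\beta)$. For $\MEP$ it suffices that $b$ is at least a constant times $\beta$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds in (1) follow from Theorem~\ref{t:upper} and Lemma~\ref{l:traffic}. The i.i.d.\ lower bound is Theorem~\ref{t:iid}. For $\kappa$-bursty traffic with $\kappa b\ge3200$, use Theorem~\ref{t:bursty} with the largest admissible $n$. For $\kappa b<3200$, use Theorem~\ref{t:iid} and Lemma~\ref{l:traffic}. In both cases the ratio is
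\[
1+\Omega\bigl(\min\{1,\ \log\min\{k,\kappa b\}/b\}\bigr).
\]

For (2), if $\varepsilon$ is small, this bound forces $b=\Omega(\varepsilon^{-1}\log\min\{k,\kappa b\})$. In particular $b=\Omega(1/\varepsilon)$, so $\log(\kappa b)=\Omega(\log(\kappa/\varepsilon))$ and $b=\Omega(\beta)$. Conversely, for $b\ge\beta$ we have $\ln\min\{k,\kappa b^2\}\le2\varepsilon\beta+2\ln(\varepsilon b)$ and $\varepsilon\beta\ge1$. Hence Theorem~\ref{t:upper} gives ratio at most $1+\varepsilon$ once $b/\beta$ exceeds an absolute constant.
\end{proof}

\section{Conclusion}

Variable packet sizes impose a logarithmic loss on online buffer management even when the bursts are i.i.d.\ and their distribution is known. For $L\ge2$ and sufficiently large $k$ and $B/L$, the worst such traffic costs every policy on the order of $\log\min\{k,B/L\}$ maximal packets per buffer-load of throughput. MEP never loses more than this order on i.i.d.\ traffic. Randomization, traffic estimation and more elaborate scheduling can therefore reduce its worst-case loss on this class by at most a constant factor.

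Three questions remain open. The first is the value of that constant. The second is the optimal ratio when packets arrive as a plain Poisson stream, since our hard distribution uses bursts as large as the buffer. The third is whether the dependence on the duty cycle can be removed for independent two-state Markov sources.

\begin{thebibliography}{99}\small

\bibitem{AG} Y.~Azar and O.~Gilon. Scheduling with deadlines and buffer management with processing requirements. \emph{Algorithmica}, 78, 2017.

\bibitem{Br} R.~L. Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917.

\bibitem{CI} R.~Canetti and S.~Irani. Bounding the power of preemption in randomized scheduling. In \emph{STOC}, pages 606--615, 1995.

\bibitem{CNDK} P.~Chuprikov, S.~I. Nikolenko, A.~Davydow, and K.~Kogan. Priority queueing for packets with two characteristics. \emph{IEEE/ACM Transactions on Networking}, 26, 2018.

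\bibitem{CS} I.~Cohen and G.~Scalosub. Queueing in the mist: Buffering and scheduling with limited knowledge. arXiv:1706.08484.

\bibitem{G} M.~H. Goldwasser. A survey of buffer management policies for packet switches. \emph{SIGACT News}, 41(1), 2010.

\bibitem{KKSS} I.~Keslassy, K.~Kogan, G.~Scalosub, and M.~Segal. Providing performance guarantees in multipass network processors. \emph{IEEE/ACM Transactions on Networking}, 20(6), 2012.

\bibitem{KLNSS} K.~Kogan, A.~L\'opez-Ortiz, S.~I. Nikolenko, G.~Scalosub, and M.~Segal. Balancing work and size with bounded buffers. arXiv:1202.5755.

\bibitem{JNCA} K.~Kogan, A.~L\'opez-Ortiz, S.~I. Nikolenko, G.~Scalosub, and M.~Segal. Large profits or fast gains: A dilemma in maximizing throughput with applications to network processors. \emph{Journal of Network and Computer Applications}, 74:31--43, 2016.

\bibitem{Lu} G.~S. Lueker. Average-case analysis of off-line and on-line knapsack problems. \emph{Journal of Algorithms}, 29(2), 1998.

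\bibitem{SC} E.~Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. \emph{Annals of Probability}, 12(4), 1984.

\bibitem{SSX} J.~Spencer, M.~Sudan, and K.~Xu. Queuing with future information. \emph{Annals of Applied Probability}, 24(5):2091--2142, 2014.

\end{thebibliography}

\end{document}
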